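# The Complexity of Pacing a Small Fraction of the Buyers in Second-Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertising platforms keep each buyer within her budget by scaling her bids with a pacing multiplier. In a pacing equilibrium, no budget is exceeded and every buyer is *settled*: she either spends her budget or bids her full value. Chen, Kroer and Kumar showed that finding such an equilibrium is PPAD-complete for second-price auctions. Later work showed that it stays hard when each buyer's condition is loosened by any constant factor. These results require all buyers to be settled, and in their hard instances a constant fraction can be settled trivially.

We show that hardness extends to every constant fraction. Assume the PCP-for-PPAD conjecture, a proof of which was recently announced. Then for every constant $\rho>0$ there is a constant $\gamma>0$ such that it is PPAD-complete to respect the budgets while settling a $\rho$ fraction of the buyers to accuracy $\gamma$. Without the conjecture, we prove PPAD-hardness for every constant $\rho>0$ at inverse-polynomial accuracy, under quasi-polynomial-time reductions. Both results hold when all budgets are equal.

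## 1 Introduction

An online advertiser takes part in many auctions and pays for all of them out of one budget. Platforms commonly manage this budget by *pacing*: all of the advertiser's values are multiplied by one number between zero and one, and the results are submitted as bids. The platform aims to avoid overspending, and also to avoid shading the bids of an advertiser who has money left. Multipliers that meet both goals for everyone form a *pacing equilibrium*, which always exists [CKSS22].

Chen, Kroer and Kumar [CKK24] proved that computing a pacing equilibrium of second-price auctions is PPAD-complete. Their membership proof contains a simple procedure. Choose a direction in the space of multipliers, and scale up along it until some buyer exhausts her budget or reaches multiplier one. At that moment all budgets hold and this one buyer is settled. Coloring each direction by that buyer gives a Sperner coloring, and a small simplex with all the colors approximately settles all the buyers.

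Thus one settled buyer comes for free, while settling all of them is hard. This paper asks what lies in between. A platform might well accept an algorithm that respects all budgets and paces most advertisers correctly. We show that even one percent is intractable, under the assumptions stated below.

### 1.1 Main Contributions

Call a buyer *$\gamma$-settled* if she spends at least a $1-\gamma$ fraction of her budget or has multiplier at least $1-\gamma$. In a *$(\rho,\gamma)$-partial equilibrium* (Definition 1), at least a $\rho$ fraction of the buyers are $\gamma$-settled. The algorithm chooses which ones. It may remove the other buyers by giving them multiplier zero, or use their bids to adjust prices. We also let it allocate goods to near-highest bidders and overspend slightly, which only strengthens our lower bounds.

Our first theorem uses the PCP-for-PPAD conjecture of Babichenko, Papadimitriou and Rubinstein [BPR16], stated in Section 4.1. A proof of the conjecture has been announced in a preprint [Ope26]. We keep it as an explicit hypothesis.

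**Theorem 1.** *Assume the PCP-for-PPAD conjecture. For every constant $\rho\in(0,1]$ there is a constant $\gamma>0$ such that finding a $(\rho,\gamma)$-partial equilibrium of a second-price pacing game is PPAD-complete. This holds even if all budgets are equal and each good is valued by a number of buyers bounded in terms of $\rho$.*

Our second theorem needs no conjecture. It works at the inverse-polynomial accuracy of [CKK24], at the cost of a slower reduction.

**Theorem 2.** *For all constants $\rho\in(0,1]$ and $c>0$, finding a $(\rho,n^{-c})$-partial equilibrium of a second-price pacing game with $n$ buyers and equal budgets is PPAD-hard under deterministic quasi-polynomial-time reductions.*

In particular, the problem in Theorem 2 has no polynomial-time algorithm unless all of PPAD can be solved in quasi-polynomial time.

**Implications.** Earlier hardness results imply that efficient pacing dynamics must sometimes leave *some* buyer unsettled. Ours imply that they must sometimes leave *almost every* buyer unsettled. Theorem 1 also carries over to the randomly perturbed auctions of Borgs et al. [BCI+07] (Section 4.3).

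### 1.2 Techniques Used

Known reductions assign each buyer a role in a circuit or game. Such reductions break when the algorithm may remove 99% of the buyers. Removal erases gates, and it also changes who wins and who pays in the remaining auctions. Nor can we rely on a few wealthy buyers to set reference prices, since they can be removed too.

Our first tool makes payments insensitive to removal. A buyer with multiplier $\alpha$ and value $1/q$, for $q$ uniform in $(0,1]$, pays $\alpha$ in expectation against *any* competing bid $P\ge\alpha$. This is the familiar equal-revenue distribution (see, e.g., [HN17]). Such buyers can set prices for others without any effect on their own expenditure. We tilt the distribution of one bidder per auction and apply inclusion–exclusion, so that her payment contains a prescribed polynomial in the multipliers. A random crowd of buyers stands in for a reserve price. This lets a market express a polynomial version of Sperner's problem, which we call *leveling*.

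Our second tool amplifies hardness for leveling. A sequence of rounds reweights the buyers. Each round decodes a candidate solution, and a wrong candidate makes some of the weights negligible. We arrange for different rounds to affect different buyers, so that after constantly many failed rounds almost nobody can be settled.

We borrow two gadgets. Our wires are the geometric wires of Liu [Liu26]. We use them to charge each buyer a common sum of multipliers, as the normalization goods of [CKK24] do.

### 1.3 Additional Related Work

Chen and Li [CL25] proved hardness of approximate pacing equilibria for every constant $\gamma<1/3$, and Liu [Liu26] extended this to every $\gamma<1$. Yang, Kumar and Kroer [YKK26] further allowed budgets to be exceeded, and derived lower bounds for making all bidders no-regret. These results concern all buyers at once. Ours do not subsume them, because our $\gamma$ is small and depends on $\rho$. On the positive side, exact equilibria can be found in polynomial time with a constant number of buyers [YWL26] or goods [HYWL26].

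The closest work in spirit is that of Gao, Roghani, Rubinstein and Saberi [GRRS24]. They showed that finding even three colors of a Sperner coloring is PPAD-complete in every fixed dimension of at least two. Their colorings are computed by arbitrary circuits, whereas ours must be produced by an explicit market. Deligkas et al. [DFHM26] applied the PCP-for-PPAD conjecture to Fisher markets with approximately optimal bundles.

## 2 Model

A *second-price pacing game* (SPP game) has $n$ buyers, $m$ goods, values $v_{ij}\ge0$ and budgets $B_i>0$. Given multipliers $\alpha\in[0,1]^n$, buyer $i$ bids $\alpha_iv_{ij}$ on good $j$. Let $h_j(\alpha)$ and $p_j(\alpha)$ be the highest and second-highest bids on $j$. An allocation satisfies $x_{ij}\ge0$ and $\sum_ix_{ij}\le1$. The expenditure of buyer $i$ is $e_i=\sum_jx_{ij}p_j(\alpha)$.

**Definition 1 (Partial Equilibria).** The pair $(\alpha,x)$ is a *$(\rho,\gamma)$-partial equilibrium* if:

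- (a) $x_{ij}>0$ implies $\alpha_iv_{ij}\ge(1-\gamma)h_j(\alpha)$.
- (b) $h_j(\alpha)>0$ implies $\sum_ix_{ij}=1$.
- (c) Total overspending is small: $\sum_i(e_i-B_i)^+\le\gamma\sum_iB_i$.
- (d) At least $\rho n$ buyers have $e_i\ge(1-\gamma)B_i$ or $\alpha_i\ge1-\gamma$.

The case $(\rho,\gamma)=(1,0)$ is an exact pacing equilibrium. Finding one is in PPAD [CKK24, Theorem 1], so finding a partial equilibrium is in PPAD as well.

*Remark.* Call two buyers rivals if they value a common good. If every buyer has at most $d$ rivals, then a $(1/(d+1),0)$-partial equilibrium is easy to find. Give multiplier one to a maximal set of pairwise non-rivals and zero to everyone else, so that all prices are zero. The games of [CL25, Liu26] have $d\le4$. In the games of [CKK24], more than half of the buyers are pairwise non-rivals. Hence none of these constructions is hard for $\rho\le1/5$, even when combined with a PCP theorem.

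### 2.1 The Leveling Problem

Fix a rational $\rho\in(0,1]$, and put $\beta=\rho/16$ and $\theta=\rho/32$. For a nonzero vector $w\ge0$, let $\operatorname{flat}(w)$ be its mean entry divided by its largest entry.

Let $Q=(Q_v)$ be a vector of polynomials in variables $(u_y)$, and let $\hat Q$ be obtained by taking absolute values of all coefficients. The *load* of $Q$ is
$$\|Q\|=\max\Big\{\max_v\hat Q_v(\mathbf 1),\ \max_y\sum_v\partial_y\hat Q_v(\mathbf 1)\Big\}.$$
The triangle inequality and the product rule give
$$\|Q+Q'\|\le\|Q\|+\|Q'\|,\qquad \|QQ'\|\le2\|Q\|\|Q'\|,\qquad \|AQ\|\le a\|Q\|.\tag{1}$$
Here $QQ'$ is the coordinatewise product, and $A$ is any matrix whose absolute row and column sums are at most $a$.

**Definition 2 (Leveling).** An instance consists of a set $C$ of *cells*, a finite set $\Sigma$, and a polynomial $Q_v(u)$ with rational coefficients for each *type* $v\in V=C\times\Sigma$. The variable $u$ ranges over $[0,1]^V$, and $\bar u_c$ is its mean over the types of cell $c$. We require $Q_{c,\sigma}(u)\ge1$ whenever $\bar u_c\ge\theta$.

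Cell $c$ is *level* at $u$ if $\bar u_c\ge\theta$ and
$$\operatorname{flat}\big((u_{c,\sigma}Q_{c,\sigma}(u))_{\sigma\in\Sigma}\big)\ge\theta .$$
A *solution* is a point $u$ at which at least a $\theta$ fraction of the cells are level.

Coloring each cell by the type that maximizes $u_vQ_v(u)$ is a Sperner-like rule. A level cell is one in which many types come within a constant factor of this maximum.

## 3 From Leveling to Pacing

This section proves the reduction behind both theorems.

**Theorem 3.** *Consider a leveling instance of degree at most $D\ge1$ and load at most $\Lambda\ge2$. For some $r=O((D+\log\Lambda)^2)$ and $\gamma=8^{-r}|\Sigma|^{-2}$, one can construct an SPP game $G$ with $2^r$ buyers of each type such that:*

1. *All budgets are equal, and each good is valued by $O(r)$ buyers.*
2. *In every $(\rho,\gamma)$-partial equilibrium of $G$, the average multipliers of the types form a solution of the leveling instance.*

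*The running time is $(2^r|V|)^{O(r)}$ times a polynomial in the input length. The implied constants depend only on $\rho$.*

Informally, a buyer $i$ of type $v$ will spend an amount common to her whole cell, plus a small multiple of $\alpha_i^2Q_v(u)^2$. Since budgets are equal, only those who nearly maximize the second term can exhaust them.

### 3.1 The SPP Game

**Parameters.** Put $k=2D$. For a type $v$ in cell $c$, obtain $H_v$ from $Q_v^2$ by multiplying each monomial of degree $j$ by $(\bar u_c/\beta)^{k-j}$. Then $H_v$ is homogeneous of degree $k$. The product rule gives
$$\|H\|\le\Lambda':=(k+2)\beta^{-k}\Lambda^2.$$
For a large integer $C_0$ depending only on $\rho$, set
$$r=C_0(D+\lceil\log_2\Lambda\rceil)^2,\quad s=2^r,\quad S=s|\Sigma|,\quad \gamma=\frac1{sS^2},\quad \ell=r+k+1,$$
$$L_0=2^{k+1}\Lambda',\qquad \lambda_0=\frac{(4r)^{-(k+1)}}{4(k+1)},\qquad \xi=\frac{12\ell^2}{\sqrt s}+2\Big(1-\frac{\beta^2}2\Big)^{r-1}.$$
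We have $\xi=2^{-\Omega(r)}$, while $L_0/\lambda_0=2^{O(k\log r+\log\Lambda)}$. So $C_0$ can be chosen to ensure
$$s\ge16k\Lambda^2/\beta^2\qquad\text{and}\qquad 64(r+1)L_0\,\xi\le\lambda_0\beta^2.\tag{2}$$

**Buyers.** There are $s$ buyers of each type. Thus each cell has $S$ buyers, and $n=s|V|$.

**Template goods.** A *template* has a weight $\mu>0$, a sign $\chi\in\{-1,0,1\}$, and at most $\ell$ *seats*. Each seat has a pool of buyers:

- There is one *reader* seat, whose pool is a single type.
- There are at most $k$ *witness* seats, each of whose pools is a single type.
- There are $r$ *crowd* seats, whose pool is the set of all buyers.

A template describes a random auction. Independently for each seat, draw a uniformly random occupant from its pool and an independent number $q\in(0,1]$. The number $q$ is uniform, except in the reader seat, where it has density $1+\chi(q-\frac12)$. The occupant has value $s/\lceil sq\rceil$, and buyers without a seat have value zero.

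For each outcome (a list of occupants and their values) in which the occupants are distinct, we create one good. Its values are those of the outcome, multiplied by $\mu s$ times the probability of the outcome.

We use the following templates.

- For each type $v$, each monomial $g\,u_{v_1}\cdots u_{v_k}$ of $H_v$ and each $T\subseteq[k]$, there is a template with reader type $v$, witness types $(v_j)_{j\in T}$, weight $|g|$ and sign $\operatorname{sgn}(g)(-1)^{|T|}$.
- Give each seat the weight of its template. So far, the reader and witness seats with pool $v$ have total weight at most $2^k\Lambda'+2^{k-1}\Lambda'<L_0$. For each $v$, add a template with reader type $v$, no witnesses and sign $0$, whose weight brings this total to exactly $L_0$.

Let $W\le|V|L_0$ be the total weight of all templates, and put
$$L=L_0+rW/|V|\le(r+1)L_0.$$

**Wire goods.** For each ordered pair $(i,j)$ of distinct buyers in one cell, there is a *wire from $j$ to $i$* consisting of $sS$ goods. Buyer $j$ values each of them at $L/(sS)$. Buyer $i$ values the $t$-th at $4^tL/S$, for $t=1,\dots,sS$. Nobody else values them.

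**Budgets.** Every buyer has budget $B=\beta LS$.

There are at most $2^k|V|^{k+1}+|V|$ templates, each with at most $(ns)^\ell$ goods. The factors $4^t$ have $O(sS)$ bits. This gives the running time and part 1 of Theorem 3.

### 3.2 Structure of Expenditures in $G$

Fix $(\alpha,x)$ satisfying conditions (a) and (b). Let $u_v$ be the average multiplier of type $v$, and let $\bar\alpha$ be the average over all buyers.

In the random auction of a template, the *bid of a seat* is its value times the multiplier of its occupant. Let $R$ be the highest bid among the crowd seats. Its distribution is the same in every template.

Let $\pi_{i,a}$ be the expected payment of buyer $i$ in this auction, conditioned on her occupying seat $a$. Payments here are measured before scaling, and are zero on outcomes with repeated occupants. Her expenditure on the template is then
$$\mu s\sum_a\Pr[i\text{ occupies }a]\,\pi_{i,a}.\tag{3}$$

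**Lemma 1.** *We always have $\pi_{i,a}\le2$. Suppose $\bar\alpha\ge\beta^2$. If $a$ is a witness or crowd seat, then $|\pi_{i,a}-\alpha_i|\le\xi$. If $a$ is the reader seat and the witness types are $(v_j)_{j\in T}$, then $\pi_{i,a}$ is within $\xi$ of*
$$\Big(1-\frac\chi2\Big)\alpha_i+\frac\chi2\,\alpha_i^2\;\mathbb E\Big[\mathbf 1(R\ge1)\int_0^{1/R}\prod_{j\in T}(1-u_{v_j}z)\,dz\Big].$$

*Proof.* Condition on everything except the number $q$ of seat $a$, whose density $f$ is at most $3/2$. Let $b=\alpha_is/\lceil sq\rceil$ be the bid of $a$, and let $P$ be the highest bid of another seat.

If the occupants are distinct, conditions (a) and (b) place the payment of $i$ between
$$P\cdot\mathbf 1\big((1-\gamma)b>P\big)\qquad\text{and}\qquad P\cdot\mathbf 1\big(b\ge(1-\gamma)P\big).$$
For $P>0$, the second event implies $q\le\alpha_i/((1-\gamma)P)$. Since $\gamma\le1/4$, the conditional expected payment always lies in $[0,2]$.

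Call the conditioning *bad* if two occupants coincide, or if all crowd seats other than $a$ bid less than $1$. Two given seats have the same occupant with probability at most $1/s$. A crowd seat bids at least $1$ with probability at least $\bar\alpha-1/s\ge\beta^2/2$. Hence
$$\Pr[\text{bad}]\le\frac{\ell^2}{2s}+\Big(1-\frac{\beta^2}2\Big)^{r-1}.$$

If the conditioning is not bad, then $P\ge1$. The first event above holds whenever $q\le(\alpha_i-\gamma)/P-1/s$, and the second implies $q\le(\alpha_i+2\gamma)/P$. So the conditional expected payment is within $3\gamma+2P/s$ of
$$P\int_0^{\alpha_i/P}f(q)\,dq=\begin{cases}(1-\frac\chi2)\alpha_i+\frac{\chi\alpha_i^2}{2P}&\text{for the reader seat,}\\ \alpha_i&\text{otherwise.}\end{cases}$$
Extend the right-hand side to bad conditionings by replacing $1/P$ with $0$ when $R<1$. It then always lies in $[0,2]$, so bad conditionings contribute an error of at most $2\Pr[\text{bad}]$. Bounding $P$ by the sum of all values gives $\mathbb E[P]\le\frac32\ell(1+\ln s)\le3\ell\sqrt s$.

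It remains to evaluate the reader's term. For $R\ge1$,
$$\mathbb E[1/P\mid R]=\int_0^{1/R}\prod_{j\in T}\Pr[\text{witness }j\text{ bids less than }1/z]\,dz.$$
An occupant with multiplier $\alpha$ bids at least $1/z$ with probability $\lfloor s\alpha z\rfloor/s$. So the $j$-th factor is within $1/s$ of $1-u_{v_j}z$. The total error is at most
$$2\Pr[\text{bad}]+3\gamma+6\ell/\sqrt s+k/s\le\xi.\qquad\square$$

Define
$$\lambda=\frac{\mathbb E[\mathbf 1(R\ge1)R^{-(k+1)}]}{2(k+1)}.$$
This number depends on $\alpha$, but it is the same for all buyers.

**Lemma 2.** *Let $i$ be a buyer of type $v$ in cell $c$.*

1. *We have $e_i\le LS\bar u_c+3L$. If $\alpha_i\ge1/s$, then $e_i\ge LS\bar u_c-L$.*
2. *Suppose $\bar\alpha\ge\beta^2$. Then $\lambda\ge\lambda_0$ and*
$$e_i\le LS\bar u_c+\lambda\alpha_i^2H_v(u)+2L\xi.$$
*If also $\alpha_i\ge1/s$, then*
$$e_i\ge LS\bar u_c+\lambda\alpha_i^2H_v(u)-L\xi.$$

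*Proof.* We account for incoming wires, outgoing wires and templates in turn.

On the wire from $j$ to $i$, buyer $i$ pays at most $L\alpha_j$. If $\alpha_i\ge1/s$, each of her bids is at least four times $j$'s value, so she pays exactly $L\alpha_j$. Her incoming wires therefore cost at most $L(S\bar u_c-\alpha_i)$, with equality if $\alpha_i\ge1/s$.

On a wire from $i$ to $j$, buyer $i$ receives part of a good only if $j$ bids at most $\frac43L/(sS)$ on it. The price is at most $j$'s bid, and these bids grow by factors of four. So $i$ pays less than $2L/(sS)$ on this wire. Her outgoing wires together cost at most $2L/s\le L\xi$.

The coefficients of the $\pi_{i,a}$ in (3), summed over all templates, add up to $L_0+rWs/n=L$. By Lemma 1, she spends at most $2L$ on templates. This proves part 1.

For part 2, sum the reader's expression in Lemma 1 over the templates of one monomial $g\,u_{v_1}\cdots u_{v_k}$. The terms $-\chi\alpha_i/2$ cancel. Moreover,
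$$\sum_{T\subseteq[k]}(-1)^{|T|}\prod_{j\in T}(1-u_{v_j}z)=z^k\,u_{v_1}\cdots u_{v_k},$$
so the quadratic terms add up to $\lambda\alpha_i^2g\,u_{v_1}\cdots u_{v_k}$. Her total expenditure on templates is therefore within $L\xi$ of $L\alpha_i+\lambda\alpha_i^2H_v(u)$. Adding the wires gives both bounds.

Finally, $\Pr[R>4r]\le1/4$ by a union bound, and $\Pr[R<1]\le(1-\beta^2/2)^r\le1/4$ by (2). So $1\le R\le4r$ with probability at least $1/2$, which gives $\lambda\ge\lambda_0$. $\square$

### 3.3 Extracting a Leveling Solution from $G$

Now let $(\alpha,x)$ be a $(\rho,\gamma)$-partial equilibrium. Call a buyer *spent* if $e_i\ge(1-\gamma)B$. Note that this implies $e_i\ge B-L/s$. Call a cell *feasible* if all its buyers have $e_i\le B+L/s$. Call it *active* if it is feasible and at least a $6\beta$ fraction of its buyers are spent.

**Lemma 3.** *At least a $5\beta$ fraction of the cells are active. Every active cell has $|\bar u_c-\beta|\le4/s$. Moreover, $\bar\alpha\ge\beta^2$.*

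*Proof.* Total overspending is at most $\gamma nB=\beta|C|L/s$. So at most a $\beta$ fraction of the cells are infeasible.

Every feasible cell has $\bar u_c\le\beta+2/S\le2\beta$. Indeed, if $\bar u_c>\beta$, then some buyer in the cell has $\alpha_i\ge1/s$, and Lemma 2 gives $LS\bar u_c-L\le B+L$. Consequently, at most a $4\beta$ fraction of the buyers in a feasible cell have $\alpha_i\ge1-\gamma$.

By condition (d), spent buyers in feasible cells make up at least a $\rho-5\beta=11\beta$ fraction of all buyers. Inactive cells account for at most $6\beta$ of this, which proves the first claim.

An active cell contains a spent buyer, so $B-L\le LS\bar u_c+3L$. Thus $\bar u_c\ge\beta-4/S\ge\beta/2$. Averaging over cells gives $\bar\alpha\ge5\beta\cdot\beta/2\ge\beta^2$. $\square$

**Lemma 4.** *Every active cell is level at $u$.*

*Proof.* Let $c$ be active. Then $\bar u_c\ge\beta/2=\theta$, so $1\le Q_v(u)\le\Lambda$ for its types. By Lemma 3 and (2), we have $|\bar u_c/\beta-1|\le1/(4k\Lambda^2)$. Each factor $(\bar u_c/\beta)^{k-j}$ is therefore within $1/(2\Lambda^2)$ of $1$. It follows that $|H_v(u)-Q_v(u)^2|\le1/2$, and so
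$$\tfrac12Q_v(u)^2\le H_v(u)\le\tfrac32Q_v(u)^2.\tag{4}$$

For a buyer $i$ of type $v$ in $c$, put $y_i=\alpha_i^2H_v(u)$. Let $y^*$ be the largest of these numbers. Some multiplier in the cell is at least $\beta/2$, so $y^*\ge\beta^2/8$. Since $H_v(u)\le2\Lambda^2$, a buyer attaining $y^*$ has multiplier at least $\beta/(4\Lambda)\ge1/s$.

Apply Lemma 2 to that buyer and to any spent buyer $i$ in the cell:
$$B+L/s\ge LS\bar u_c+\lambda y^*-L\xi,\qquad B-L/s\le LS\bar u_c+\lambda y_i+2L\xi.$$
Subtracting and using (2),
$$\lambda(y^*-y_i)\le4L\xi\le\lambda_0\beta^2/16\le\lambda y^*/2.$$
By (4), each spent buyer therefore has $\alpha_iQ_v(u)\ge\sqrt{y^*/3}$, while every buyer in the cell has $\alpha_iQ_v(u)\le\sqrt{2y^*}$.

Averaging within types, the vector $(u_vQ_v(u))_v$ of the cell has mean at least $6\beta\sqrt{y^*/3}$ and maximum at most $\sqrt{2y^*}$. Its flatness is at least $\sqrt6\,\beta\ge\theta$. $\square$

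Lemmas 3 and 4 complete the proof of Theorem 3. Note that the solution is read from the multipliers alone.

## 4 Hardness Results

We now construct hard leveling instances. For Theorem 1 we use many cells of constant size. For Theorem 2 we use a single large cell.

### 4.1 Hardness at Constant Accuracy

A *generalized circuit* has $N$ variables in $[0,1]$, each the output of one gate. A gate has at most two inputs $a,b$ and possibly a rational parameter $\zeta\in[0,1]$. At tolerance $\epsilon_0$, the gates impose the following constraints.

- An arithmetic gate requires its output to be within $\epsilon_0$ of $\zeta$, $\zeta a$, $a$, $\min(a+b,1)$ or $\max(a-b,0)$, according to its kind.
- A comparison gate requires its output to be within $\epsilon_0$ of $1$ if $a<b-\epsilon_0$, and within $\epsilon_0$ of $0$ if $a>b+\epsilon_0$.
- AND, OR and NOT gates read values within $\epsilon_0$ of $0$ or $1$ as bits. They require the correct output bit whenever the input bits determine it.

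**Conjecture (PCP for PPAD [BPR16]).** *There are rational constants $\epsilon_0\in(0,1/2)$ and $\delta_0>0$ for which it is PPAD-hard to satisfy all but a $\delta_0$ fraction of the gates of a generalized circuit at tolerance $\epsilon_0$.*

The original conjecture also asks for a quasilinear reduction, which we do not need.

Write $\operatorname{clip}$ for truncation to $[0,1]$. We replace each gate by a continuous function:

- An arithmetic gate keeps its formula.
- A comparison gate becomes $\operatorname{clip}(\frac12+\frac{b-a}{2\epsilon_0})$.
- A Boolean gate applies $z\mapsto\operatorname{clip}(\frac{z-\epsilon_0}{1-2\epsilon_0})$ to its inputs, followed by $\min$, $\max$ or $z\mapsto1-z$.

This defines $F:[0,1]^N\to[0,1]^N$. Put $\epsilon=\min(\epsilon_0,\delta_0/3)$, and say that $y$ *violates* gate $j$ if $|F_j(y)-y_j|>\epsilon$. An assignment that violates at most $3\epsilon N$ gates solves the circuit.

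**The cells.** We first balance the fan-out. Give every gate exactly two input positions, adding unused ones if needed. Let $M_{jj'}$ count the input positions of gate $j'$ that hold variable $j$, so that $M$ has column sums $2$. The vector
$$\omega^*=(\mathrm{Id}-M/4)^{-1}\mathbf 1=\sum_{p\ge0}(M/4)^p\mathbf 1$$
satisfies $\omega^*\ge\mathbf 1$, $\sum_j\omega^*_j=2N$ and $M\omega^*\le4\omega^*$. Hence $\omega=\lceil\omega^*\rceil$ satisfies
$$\sum_j\omega_j\le3N,\qquad M\omega\le8\omega.\tag{5}$$

Let $I$ contain $\omega_j$ copies of each gate $j$. Fix an integer $d>96/(\epsilon\theta)^2$, and let $C=I^d$ and $\Sigma=\{0,1\}^d$. We write $c_t$ for the gate in the $t$-th coordinate of cell $c$. Expectations below are over a uniformly random cell.

**The rounds.** Define constants $K_d,\dots,K_1$ by $K_t=(4d/\epsilon)\prod_{t'>t}K_{t'}$, and let $K=\prod_tK_t$. Given $u\in[0,1]^V$, start with weights $w^0_v=u_v+\theta/K$, and give each cell *trust* $\psi^0_c=1$. For $t=1,\dots,d$, put
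$$z^t_c=\frac{\sum_{\sigma:\sigma_t=1}w^{t-1}_{c,\sigma}}{\sum_\sigma w^{t-1}_{c,\sigma}},\qquad y^t_j=\frac{\mathbb E[\psi^{t-1}_cz^t_c\mid c_t=j]}{\mathbb E[\psi^{t-1}_c\mid c_t=j]},\qquad \Delta^t_c=F_{c_t}(y^t)-z^t_c,$$
$$w^t_{c,\sigma}=w^{t-1}_{c,\sigma}\Big(1+(K_t-1)\operatorname{clip}\big(2(-1)^{\sigma_t}\Delta^t_c/\epsilon\big)\Big),$$
$$\psi^t_c=\psi^{t-1}_c\Big(1-\tfrac12\big(|\Delta^t_c|-\epsilon/2\big)^+\Big).$$

In words, cell $c$ casts the vote $z^t_c$ for the value of gate $c_t$. A wrong vote makes half of the cell's types negligible. It also reduces the cell's trust, so that the same few cells cannot absorb the errors of every round.

**Lemma 5.** *Every cell satisfies $\operatorname{flat}(w^d_c)\le2\psi^d_c$.*

*Proof.* Say that round $t$ *flags* $c$ if $|\Delta^t_c|>\epsilon/2$. Let $p$ be the number of rounds that flag $c$. Then $\psi_c^d\ge2^{-p}$.

Suppose $\Delta^t_c>\epsilon/2$. Then $z^t_c<1-\epsilon/2$, so the types with $\sigma_t=0$ hold at least an $\epsilon/2$ share of the cell's weight. Their weights are multiplied by $K_t$, and the others are unchanged. The types with $\sigma_t=1$ are left with a share of at most $2/(\epsilon K_t)$.

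Each later round $t'$ multiplies weights by factors in $[1,K_{t'}]$. So the final share of these types is at most $1/(2d)$. The case $\Delta^t_c<-\epsilon/2$ is symmetric.

Discard the suppressed half of the types for every flagging round. The remaining $2^{d-p}$ types hold at least half of the final weight. Hence the mean weight is at most $2\cdot2^{-p}$ times the maximum. $\square$

**Lemma 6.** *If none of $y^1,\dots,y^d$ solves the circuit, then $\mathbb E[\psi^d_c]\le12/(\epsilon^2d)$.*

*Proof.* Let $J_t$ be the set of gates violated by $y^t$. Then $|J_t|>3\epsilon N$, so $\Pr[c_t\in J_t]\ge\epsilon$ by (5). For $j\in J_t$, the definition of $y_j^t$ gives
$$\mathbb E\big[\psi^{t-1}_c|\Delta^t_c|\ \big|\ c_t=j\big]\ge|F_j(y^t)-y^t_j|\cdot\mathbb E[\psi^{t-1}_c\mid c_t=j]\ge\epsilon\,\mathbb E[\psi^{t-1}_c\mid c_t=j].$$
Since trust never increases, it follows that
$$\mathbb E[\psi^{t-1}_c-\psi^t_c\mid c_t=j]\ge\frac\epsilon4\,\mathbb E[\psi^d_c\mid c_t=j].$$
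Let $Z_c$ count the rounds with $c_t\in J_t$. Averaging over $j$ and summing over $t$ gives $\mathbb E[\psi^d_cZ_c]\le4/\epsilon$.

The sets $J_t$ are determined by $u$, and the coordinates of a random cell are independent. So $Z_c$ is a sum of independent indicators with mean at least $\epsilon d$. By Chebyshev's inequality, $\Pr[Z_c<\epsilon d/2]\le4/(\epsilon d)$. Therefore
$$\mathbb E[\psi^d_c]\le\frac4{\epsilon d}+\frac2{\epsilon d}\cdot\frac4\epsilon\le\frac{12}{\epsilon^2d}.\qquad\square$$

Let $P_v(u)=w^d_v/w^0_v\in[1,K]$. It remains to replace these functions by polynomials.

**Lemma 7.** *One can compute, in polynomial time, polynomials $Q_v$ with $P_v\le Q_v\le P_v+1$ on $[0,1]^V$. Their degree and load are bounded by constants independent of the circuit.*

*Proof.* Each vector $(P_{c,\sigma})_{c\in C}$ is computed from the vectors $(u_{c,\sigma'})_{c\in C}$ and from constant vectors in $[0,1]^C$ that record the kinds and parameters of the gates. All of these have load at most $1$. The computation uses a constant number of operations, of two sorts.

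The first sort applies a fixed continuous function coordinatewise to a constant number of vectors. Divisions are of this sort, because every denominator is bounded below by a positive constant.

The second sort assigns to cell $c$ the average of a vector over all cells whose $t$-th gate is the first (or second) input of $c_t$. This is a linear map with row sums $1$. By (5), its column sums are at most $8$.

All intermediate entries are bounded by a constant. We claim that every intermediate vector can be approximated uniformly, to any fixed accuracy, by polynomials of constant degree and load. We argue by induction on the operations.

Averaging does not increase the error, and it multiplies the load by at most $8$. For a continuous function, first extend it continuously to a slightly larger box. Uniform continuity then determines a constant accuracy that suffices for its arguments. By the Weierstrass theorem, the function itself can be replaced by a fixed polynomial with rational coefficients. The load stays constant by (1). This proves the claim.

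Now approximate $P_v+\frac12$ to within $\frac12$. Combining the $2^d$ vectors multiplies the load by at most $2^d$. Polynomials of constant degree can be expanded in polynomial time. $\square$

*Proof of Theorem 1.* The polynomials of Lemma 7 satisfy $Q_v\ge1$, so they form a leveling instance. Let $u$ be a solution.

In a level cell we have $\max_vu_vQ_v\ge\theta$, and
$$\tfrac12u_vQ_v\le w^d_v\le u_vQ_v+\theta.$$
So $\operatorname{flat}(w^d_c)\ge\theta/4$ in every level cell, and hence $\mathbb E[\operatorname{flat}(w^d_c)]\ge\theta^2/4$.

If no $y^t$ solved the circuit, Lemmas 5 and 6 would bound this expectation by $24/(\epsilon^2d)<\theta^2/4$. Thus some $y^t$ solves it. All the $y^t$ can be computed from $u$ in polynomial time.

Finally, $D$, $\Lambda$ and $|\Sigma|$ are constants. The reduction of Theorem 3 therefore runs in polynomial time, with $r$ and $\gamma$ constant. Membership in PPAD was noted in Section 2. $\square$

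### 4.2 Hardness without the PCP Conjecture

We reduce from Pure-Circuit, which is PPAD-complete [DFHM24]. An instance has $N$ variables with values in $\{0,1,\bot\}$, each the output of exactly one gate.

- A NOR gate must output $0$ if some input is $1$, and $1$ if both inputs are $0$.
- A PURIFY gate has one input and two outputs. At least one output must be a bit. If the input is a bit, both outputs must equal it.

A wrong assignment may now violate only one gate. We spread that error over many types using the fourth moment method [Ber97].

**A polynomial vector field.** For $z\in\mathbb R^N$, put $\Phi_j(z)=a_j(z)-z_j^{25}$. If $j$ is the output of a NOR gate with inputs $i,i'$, let $a_j=-1-z_i-z_{i'}$. For the two outputs of a PURIFY gate with input $i$, let $a_j$ be $z_i+\frac12$ and $z_i-\frac12$ respectively.

**Lemma 8.** *Every $z$ satisfies $\langle z,\Phi(z)\rangle\le10N^3$. If $\|\Phi(z)\|_2\le1/10$, then $z$ yields a solution of the circuit.*

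*Proof.* Let $b=\|z\|_\infty$. Then $\langle z,\Phi(z)\rangle\le Nb(1+2b)-b^{26}$. This is at most $10N^3$ for $b\le2N$, and negative otherwise.

If $\|\Phi(z)\|_2\le1/10$, then $b^{25}\le1.1+2b$, so $b<1.1$. Decode $z_j\ge0.9$ as $1$, decode $z_j\le-0.9$ as $0$, and decode everything else as $\bot$. Since $0.9^{25}<0.1$, variable $j$ decodes to $1$ if $a_j\ge0.2$, and to $0$ if $a_j\le-0.2$.

For a NOR gate, two inputs $0$ give $a_j\ge0.8$, and an input $1$ gives $a_j\le-0.8$. For a PURIFY gate, at least one output has $|a_j|\ge1/2$. If the input is a bit, both $a_j$ have its sign and have magnitude at least $0.4$. So all gates are satisfied. $\square$

**The rounds.** Let $I$ be a polynomial-size multiset of vectors in $\{\pm1\}^N$ whose coordinates are uniform and four-wise independent [ABI86]. Adding all negations makes it symmetric.

For a unit vector $e$ and a uniformly random $\sigma\in I$, the variable $X=\langle\sigma,e\rangle$ has $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. By the Paley–Zygmund inequality and symmetry,
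$$\Pr[X\ge1/2]\ge3/32.\tag{6}$$

Put $\Gamma=10^4N^3$. Choose $J=O(\log N)$ with $\|\Phi\|_2\le2^J$ on $[-\Gamma,\Gamma]^N$. In the spirit of Newman's rational approximation of $|x|$ [New64], define
$$\nu(b)=\sum_{j=-4}^J\frac{2^j}{4^j+b^2}.$$
Then
$$1/3\le b\,\nu(b)\le4\qquad\text{for }1/10\le b\le2^J.\tag{7}$$
For the lower bound, use the term with $b\le2^j<2b$. For the upper bound, the $j$-th term of $b\,\nu(b)$ is at most $\min(2^j/b,\,b/2^j)$.

We use a single cell with $\Sigma=I^d$, and expectations are now over a uniformly random $\sigma\in\Sigma$. Fix an integer $d$ with $(29/32)^d<\theta/3$, and then an integer $A$ with $d/A^2<\theta/3$. For positive integers $h_t$, let
$$\phi_t(b)=1+\Big(\frac{4A-b}{4A-1/6}\Big)^{2h_t},\qquad M_t=\phi_t(1/25),\qquad K_t=\phi_t(-4A).$$
The polynomial $\phi_t$ is at least $1$ everywhere and at least $M_t$ on $(-\infty,1/25]$. It is at most $2$ on $[1/6,4A]$ and at most $K_t$ on $[-4A,4A]$. Since $M_t\to\infty$ as $h_t\to\infty$, we can choose constants $h_d,\dots,h_1$, in that order, such that
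$$\frac{6K_{t+1}\cdots K_d}{M_t}<\frac\theta{3d}.\tag{8}$$

Given a nonzero $u\in[0,1]^\Sigma$, let $w^0=u$. For $t=1,\dots,d$, put
$$z^t=\Gamma\,\frac{\mathbb E[w^{t-1}_\sigma\sigma_t]}{\mathbb E[w^{t-1}_\sigma]},\qquad \Delta^t=\Phi(z^t),\qquad w^t_\sigma=w^{t-1}_\sigma\,\phi_t\big(\nu(\|\Delta^t\|_2)\langle\sigma_t,\Delta^t\rangle\big).$$

**Lemma 9.** *If $\|\Delta^t\|_2>1/10$ for all $t$, then $\operatorname{flat}(w^d)<\theta$.*

*Proof.* Let $\tau=\max_\sigma w^d_\sigma$. Weights never decrease, so all $w^t_\sigma$ are at most $\tau$. Put $X_t=\langle\sigma_t,\Delta^t\rangle/\|\Delta^t\|_2$. By (7), the argument of $\phi_t$ is $X_t$ times a number in $[1/3,4]$.

Lemma 8 gives $\langle z^t,\Delta^t\rangle/\Gamma\le10^{-3}\le\|\Delta^t\|_2/100$. By the definition of $z^t$, this says that
$$\mathbb E\big[w^{t-1}_\sigma(X_t-1/100)\big]\le0.$$
If $X_t<1/100$, then round $t$ multiplies the weight by at least $M_t$, so $w^{t-1}_\sigma\le\tau/M_t$. Using $\mathbb E|X_t|\le1$, we obtain
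$$\mathbb E\big[w^{t-1}_\sigma\mathbf 1(X_t\ge1/2)\big]\le\frac{1.01}{0.49}\cdot\frac{\tau}{M_t}\le\frac{3\tau}{M_t}.\tag{9}$$

We bound $\mathbb E[w^d_\sigma]$ by splitting the types into three groups.

- Types with $|X_t|>A$ for some $t$ have probability at most $d/A^2<\theta/3$.
- Types with $X_t<1/2$ for all $t$ have probability at most $(29/32)^d<\theta/3$. This follows from (6), because the $\Delta^t$ are determined by $u$ and the $\sigma_t$ are independent.
- Every other type has $1/2\le X_t\le A$ for some $t$, and then $w^d_\sigma\le2K_{t+1}\cdots K_d\,w^{t-1}_\sigma$. By (8) and (9), these types contribute less than $\theta\tau/3$.

Hence $\mathbb E[w^d_\sigma]<\theta\tau$. $\square$

*Proof of Theorem 2.* We first clear denominators. Multiplying all weights by a common positive number changes neither their flatness nor any later $z^t$.

In round $t$, write $\bar w=\mathbb E[w^{t-1}_\sigma]$. The vector $\tilde\Delta=\bar w^{25}\Delta^t$ is a polynomial in $w^{t-1}$, and the argument of $\phi_t$ equals
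$$\langle\sigma_t,\tilde\Delta\rangle\sum_{j=-4}^J\frac{2^j\bar w^{25}}{4^j\bar w^{50}+\|\tilde\Delta\|_2^2}.$$
Multiply all weights in this round by the additional factor
$$\prod_{j=-4}^J\Big(4^4\theta^{-50}\big(4^j\bar w^{50}+\|\tilde\Delta\|_2^2\big)\Big)^{2h_t}.$$
The round now multiplies each weight by a polynomial in $w^{t-1}$ of degree $O(\log N)$, whose absolute coefficients sum to $N^{O(\log N)}$. This polynomial is at least $1$ when $\bar w\ge\theta$. In that case the mean weight also remains at least $\theta$.

Composing the $d$ rounds gives $w^d_\sigma=u_\sigma Q_\sigma(u)$, with $Q_\sigma(u)\ge1$ whenever the mean of $u$ is at least $\theta$. Since $d$ is constant, $Q$ has degree $(\log N)^{O(1)}$ and load $2^{(\log N)^{O(1)}}$. It can be expanded in quasi-polynomial time. By Lemmas 8 and 9, any solution of this leveling instance yields a solution of the circuit.

Carry out this construction with $\rho/2$ in place of $\rho$, and apply Theorem 3. We obtain a game of quasi-polynomial size whose $(\rho/2,\gamma)$-partial equilibria solve the circuit, where $1/\gamma$ is quasi-polynomial.

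Take enough disjoint copies of this game that the total number $n$ of buyers satisfies $n^{-c}\le\rho\gamma/4$. The size remains quasi-polynomial. Consider a $(\rho,n^{-c})$-partial equilibrium of the union.

At least a $\rho/2$ fraction of the copies have at least a $\rho/2$ fraction of their buyers $\gamma$-settled. By Markov's inequality, at most a $\rho/4$ fraction of the copies violate condition (c) with parameter $\gamma$. So some copy is in a $(\rho/2,\gamma)$-partial equilibrium, and it yields a solution of the circuit. $\square$

### 4.3 Implications of the Hardness Results

In the *perturbed* SPP game [BCI+07, CKK24], each value is multiplied by independent continuous noise in $[1-\delta,1]$, and expenditures are measured in expectation. Borgs et al. introduced such noise to help their pacing dynamics converge.

**Corollary 1.** *Assume the PCP-for-PPAD conjecture. Let $\rho$ and $\gamma$ be as in Theorem 1, and let $0<\delta\le\gamma/2$. In perturbed SPP games, it is PPAD-hard to find multipliers under which all budgets hold and a $\rho$ fraction of the buyers are $\gamma$-settled.*

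*Proof.* Given such multipliers $\alpha$, let $x_{ij}$ be the probability that buyer $i$ wins good $j$. This allocation satisfies (a) and (b) in the unperturbed game.

The perturbed price of good $j$ always lies in $[(1-\delta)p_j(\alpha),\,p_j(\alpha)]$. So the unperturbed expenditure $e_i$ is at least the perturbed one, and at most $B_i/(1-\delta)\le(1+\gamma)B_i$. Thus $(\alpha,x)$ is a $(\rho,\gamma)$-partial equilibrium. Our decoding uses only $\alpha$, so $x$ need not be computed. $\square$

Under the same conjecture, then, no deterministic polynomial-time dynamics can always reach such multipliers, unless PPAD has polynomial-time algorithms. This includes dynamics that the platform coordinates centrally.

## 5 Conclusion

The difficulty of second-price pacing does not come from having to settle the last few buyers. Given the PCP-for-PPAD conjecture, settling any fixed fraction of them to a small constant accuracy is as hard as settling all of them exactly. At inverse-polynomial accuracy, the same holds without the conjecture, up to quasi-polynomial time.

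Several questions remain. Any constant *number* of buyers can be settled in polynomial time, by removing the others and applying [YWL26]. Can one settle $n^{\Omega(1)}$ of them? Our $\gamma$ decreases very quickly with $\rho$, and we do not know whether a single small $\gamma$ is hard for every $\rho$. Finally, our crowd needs more bidders per good as $\rho$ decreases. It would be interesting to determine the attainable fraction when each good has only two bidders.
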